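# Delays Are Not Enough: Tight Time Lower Bounds for Stepsize Rules in Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringmaster ASGD (Maranjyan et al., 2025) is Asynchronous SGD with a stepsize rule that attains the optimal time complexity without knowing the worker speeds. Its time bound cannot be improved, so we ask how far the rule can be simplified. Let $n$ be the number of workers and $R\approx\sigma^2/\varepsilon$ the Ringmaster threshold. We prove three tight lower bounds for deterministic stepsize rules.

* Every stepsize that is a function of the iteration number and the delay loses a factor $\Omega(\sqrt{n/R})$ in time.
* If each worker may use its entire own history, the best possible loss under fixed bounds on the computation times is $\Theta(\log(n/R))$.
* If speeds change, the best possible loss is again $\Theta(\sqrt{n/R})$, even when the rule also knows all the timing information from before the gradient computation began.

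The bounds share one construction. For any run and any stepsizes, we build a smooth function on which only the part of each step that passes a Ringmaster-type test makes progress.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]$$
with a smooth nonconvex $f$. The aim is an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. Stochastic gradients come from $n$ workers whose speeds are unknown, unequal and possibly changing. All methods in this paper have the following form.

> **Algorithm 1 (Asynchronous SGD).** Every worker starts a computation at $x^0$. For $k=0,1,\dots$:
> 1. At time $t_k$, worker $i_k$ delivers $\nabla f(x^{s_k};\xi_k)$.
> 2. The server sets $x^{k+1}=x^k-\gamma_k\nabla f(x^{s_k};\xi_k)$, where $\gamma_k\ge0$.
> 3. Worker $i_k$ starts a computation at $x^{k+1}$.

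We call the sequence $(i_k,t_k)$ a *run*. The computation that ends with arrival $k$ is *job $k$*, and its *delay* is $\delta_k=k-s_k$. Every arrival increases $k$, including those with $\gamma_k=0$. Runs do not depend on the samples.

### 1.1 Assumptions

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 1.2.** $f(x^0)-\inf f\le\Delta$.

**Assumption 1.3.** The samples are independent. For every $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

A *problem* is an instance, of any dimension, that satisfies these assumptions.

### 1.2 Notations

We write
$$R=\max\{1,\lceil\sigma^2/\varepsilon\rceil\},\qquad K=\lceil L\Delta/\varepsilon\rceil,\qquad \Gamma=\frac1{400L}.$$
Job $k$ *covers* the index $j$ if $s_k\le j\le k$. At most $n$ jobs cover any index, one per worker. Constants denoted by $C$ or hidden in $O,\Omega,\Theta$ are universal.

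We assume $n\ge4R$, since otherwise a constant stepsize is already optimal by Lemma 3.1. The lower bounds assume that $K$ exceeds a universal constant.

### 1.3 Related Work

The traditional remedy for stale gradients is to make $\gamma_k$ a function of $k$ and $\delta_k$ (Sra et al., 2016; Zhang et al., 2016; Koloskova et al., 2022; Mishchenko et al., 2022). Tyurin and Richtárik (2023) found the optimal time complexity and showed that the guarantees available for Asynchronous SGD fall short of it. Tyurin (2025) extended the optimal complexity to changing speeds.

Maranjyan et al. (2025) closed the gap with Ringmaster ASGD. In their method an arrival is *fresh* if fewer than $R$ fresh arrivals occurred during its job, and only fresh arrivals are applied. They attribute its optimality to the discarding of old gradients, and suggest that shrinking the stepsize with the delay may not suffice.

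A recent preprint (arXiv:2612.47628) shows that discarding is unnecessary when the speeds are fixed and known, because suitable worker-specific constant stepsizes are optimal. Begunov and Tyurin (2026) show that, in the fixed model, synchronous SGD with the best number of workers is within a logarithmic factor of optimal.

Lower bounds for specific algorithms are known for constant delays (Arjevani et al., 2020) and for constant stepsizes (Attia et al., 2024). They do not rule out a better function of the delay. To our knowledge, the following questions were open.

*Can any stepsize computed from the delay be time-optimal? If not, does it help to learn the worker speeds from the past?*

### 1.4 Contributions

Table 1 gives the answers. The lower bounds are Theorems 4.3, 4.4 and 5.1, and they hold even with exact gradients. Theorem 3.2 gives two new rules that match them. It also shows that Ringmaster ASGD stays optimal, under changing speeds, when no gradient is discarded. The ingredient that these simpler rules cannot replace is its count of fresh arrivals.

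**Table 1.** The smallest worst-case factor lost by a rule of each class. Section 2 gives the definitions.

| Class of rules | Fixed computation model | Universal computation model |
|---|---|---|
| Delay-based | $\Theta(\sqrt{n/R})$ | $\Theta(\sqrt{n/R})$ |
| Local | $\Theta(\log(n/R))$ | $\Theta(\sqrt{n/R})$ |
| Precommitted | $O(\log(n/R))$ | $\Theta(\sqrt{n/R})$ |
| Ringmaster ASGD, with or without discarding | $O(1)$ | $O(1)$ |

## 2 Preliminaries and Classes of Rules

A rule *succeeds* by a given moment if some iterate produced by then satisfies $\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon$. Our upper bounds also provide an explicit output. Our lower bounds make every iterate bad, so they apply however the output iterate is selected.

In the *fixed computation model*, each job of worker $i$ lasts at most $\tau_i$ seconds. Let $\tau_{(1)}\le\dots\le\tau_{(n)}$ be the sorted bounds, and put
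$$t(R)=2\min_{1\le m\le n}\Big(\sum_{i=1}^m\frac1{\tau_{(i)}}\Big)^{-1}(m+R).$$
The optimal time complexity is $\Theta(K\,t(R))$ (Tyurin and Richtárik, 2023). The *overhead* of a rule is the infimum of all $\rho$ such that the rule succeeds by time $\rho K\,t(R)$, for all bounds $\tau_i$, all runs obeying them and all problems.

In the *universal computation model*, the run is arbitrary. We cut its arrivals into consecutive *epochs*. An epoch that begins at index $j$ ends as soon as $R$ jobs with $s_k\ge j$ have arrived. The overhead is now the infimum of all $\rho$ such that the rule always succeeds within $\lceil\rho K\rceil$ epochs.

In the fixed model an epoch lasts at most $t(R)$ seconds. Indeed, in a window of that length worker $i$ starts and completes at least $t(R)/\tau_i-2$ jobs, and for the minimizing $m$,
$$\sum_{i\le m}\Big(\frac{t(R)}{\tau_{(i)}}-2\Big)=2R. \tag{1}$$
This is the calculation behind Lemma 4.1 of Maranjyan et al. (2025).

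### 2.1 What May a Stepsize Depend On?

Our rules are deterministic. They may use $n,L,\Delta,\sigma,\varepsilon$. They are not told the speeds and, like Ringmaster ASGD, they do not inspect gradients or iterates. We consider three increasing classes.

* **Delay-based.** $\gamma_k$ is any function of $(k,\delta_k)$.
* **Local.** $\gamma_k$ is any function of $i_k$ and of the times and iteration numbers of that worker's arrivals, including the present one.
* **Precommitted.** $\gamma_k$ is any function of $(i_k,t_k,k)$ and of the whole run before the job started, $(i_j,t_j)_{j<s_k}$.

A precommitted rule can re-estimate all speeds whenever it dispatches a job, select the workers that have been fastest, and attach a timeout or any delay penalty to the job. It only fails to see which workers arrived during the job, and when. Ringmaster ASGD uses one bit of that information, namely whether the arrival is fresh.

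### 2.2 Why Is the Delay Not Enough?

The following picture is only motivation. Take $R=1$ and a worker that needs one second per gradient and always sees a delay of about $\sqrt n$.

It may be one of $\sqrt n$ equally fast workers. Then stability requires a stepsize $O(1/(L\sqrt n))$. It may instead be the only fast worker, surrounded by $n-1$ workers that need $\sqrt n$ seconds each. Then optimality requires a stepsize $\Omega(1/L)$. The delay does not distinguish the two situations.

## 3 Three Stepsize Rules

The upper bounds rest on a budget for the stepsizes of concurrent jobs. For constant worker-specific stepsizes, a guarantee of this kind appears in arXiv:2612.47628. We need a version for varying stepsizes.

**Lemma 3.1** (Proof in Appendix A). *Suppose that, among the jobs $k<N$,*

1. *the jobs covering any given index have total stepsize at most $\Gamma$;*
2. *every stepsize is at most $\Gamma/R$;*
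3. *the stepsizes sum to at least $7200K\Gamma$.*

*Then a uniformly random member of an explicit subset of $\{x^0,\dots,x^N\}$ is $\varepsilon$-stationary.*

Let $q=\lceil\sqrt{nR}\rceil$ and $Q=14400K$. Let $c_k$ be the number of earlier arrivals of worker $i_k$. Define
$$\gamma_k=\begin{cases}\Gamma/(2q),&\delta_k<q,\\ \Gamma/(2n),&\delta_k\ge q,\end{cases}\tag{2}$$
$$\gamma_k=\frac\Gamma2\min\Big\{\frac{(1+1/Q)^{c_k}}n,\ \frac1R\Big\},\tag{3}$$
$$\gamma_k=\begin{cases}\Gamma/(2R),&\text{arrival $k$ is fresh},\\ \Gamma/(2n),&\text{otherwise}.\end{cases}\tag{4}$$

Rule (2) is delay-based. Rule (3) is local and uses neither delays nor clocks: each worker slowly raises its own stepsize. Rule (4) is Ringmaster ASGD without discarding.

**Theorem 3.2.** *Rule (2) has overhead $O(\sqrt{n/R})$ in both models. Rule (3) has overhead $O(\log(n/R))$ in the fixed model. Rule (4) has overhead $O(1)$ in both models, and this remains true if $\Gamma/(2n)$ is replaced by $0$.*

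*Proof.* All three rules satisfy condition 2 of Lemma 3.1. We check the other two conditions.

*Rule (2).* A job that covers $j$ and has delay less than $q$ arrives at one of the indices $j,\dots,j+q-1$. Such jobs contribute at most $\Gamma/2$ to the budget, and the remaining jobs contribute at most $n\cdot\Gamma/(2n)$.

Consider the $R$ jobs that define an epoch. If all have delay less than $q$, their stepsizes sum to $R\Gamma/(2q)$. Otherwise the epoch contains more than $q$ arrivals, whose stepsizes sum to at least $q\Gamma/(2n)$. In both cases the epoch contributes at least $(\Gamma/4)\sqrt{R/n}$. Hence $O(K\sqrt{n/R})$ epochs suffice.

*Rule (3).* Let $N$ be the first index at which condition 3 holds. The stepsizes of the $n$ pending jobs initially sum to $\Gamma/2$, and arrival $k$ increases this sum by at most $\gamma_k/Q$. At every index $j<N$ the sum is therefore at most $\Gamma/2+7200K\Gamma/Q=\Gamma$.

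Put $\ell=\lceil\log_2(n/R)\rceil$. A worker's stepsize equals $\Gamma/(2R)$ after $\ell Q$ jobs. By time $(\ell+1)Q\,t(R)$, worker $i$ has thus delivered at least $Q\lfloor t(R)/\tau_i\rfloor$ gradients with this stepsize. By (1), there are at least $QR$ such gradients in total, which gives condition 3.

*Rule (4).* At most $R$ fresh jobs cover an index, since an $(R+1)$-st would have seen $R$ fresh arrivals. This gives condition 1. Every epoch contains at least $R$ fresh arrivals: either its $R$ defining jobs are all fresh, or one of them saw $R$ fresh arrivals. Hence $14400K$ epochs suffice. ∎

## 4 Lower Bounds in the Fixed Computation Model

### 4.1 Only the Fresh Part of a Step Helps

Let $A$ and $\theta$ be the positive universal constants constructed in Appendix B, and let $\eta=1/(8A)$. Given any run and any nonnegative stepsizes, put $h_k=L\gamma_k/A$ and define a *virtual clock*:
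$$\varphi_0=0,\qquad a_k=\min\{h_k,\ (1+\varphi_{s_k}-\varphi_k)_+\},\qquad \varphi_{k+1}=\varphi_k+a_k. \tag{5}$$

The clock accepts a step only until the job's age on that clock reaches $1$. This is a fractional version of the Ringmaster counter. It also has the form of the stepsize condition that Wu et al. (2022) use to prove convergence. We use it to prove non-convergence. Let
$$b_k=(h_k-a_k)\,\mathbf 1\{\varphi_{k+1}-\varphi_{s_k}\le2\},\qquad P_j=\sum_{k<j}(a_k-\theta b_k).$$

**Theorem 4.1** (Proof in Appendix B). *If $K\ge6$ and $P_j\le\eta K$ for all $j\le N$, then there is a problem with exact gradients, of dimension at most $N+1$, on which Algorithm 1 satisfies*
$$\|\nabla f(x^j)\|^2\ge2\varepsilon\qquad\text{for all }j\le N.$$

Thus the accepted part of a step counts as progress, while a moderately stale rejected part undoes progress.

We apply the theorem to runs organized in rounds, where *round $r$* is the time interval $(r-1,r]$. Set
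$$H_0=1+1/\theta,\qquad p(H)=\min\{H,\ \theta(H_0-H)\}.$$
Then $p(H)\le1$ and $p(H)\le H\,\mathbf 1\{H<H_0\}$ for $H\ge0$.

**Lemma 4.2.** *Let $T,D$ be positive integers. Suppose that in the first $T$ rounds each worker arrives at most once per round, and each job carries one of two labels:*

* quick, *in which case its worker also arrived in the preceding round;*
* slow, *in which case its worker arrived in none of the $D-1$ preceding rounds.*

*Let $H_r$ be the sum of $h_k$ over the quick jobs of round $r$. If*
$$\max_{0\le T'\le T}\ \sum_{r\le T'}p(H_r)+\frac TD+2\le\eta K,$$
*then on some problem the rule does not succeed by time $T$.*

*Proof.* Consider the jobs that cover an index $j$. For those with $a_k>0$, the intervals $[\varphi_k,\varphi_{k+1}]$ have disjoint interiors and, by (5), lie in $[\varphi_j,\varphi_j+1]$. So their $a_k$ sum to at most $1$.

All jobs of a round cover its first index. Hence the clock advances by at most $1$ per round, and $b_k=h_k-a_k$ for every quick job. Let $a\le\min\{1,H_r\}$ be the sum of $a_k$ over the quick jobs of a complete round $r$. These jobs contribute $a-\theta(H_r-a)\le p(H_r)$ to $P_j$. The quick jobs of an incomplete round contribute at most $1$.

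Split the rounds into groups of $D$ consecutive rounds. All slow jobs of a group cover its first index, so the slow jobs contribute at most $\lceil T/D\rceil$ in total. Theorem 4.1 now applies. ∎

### 4.2 Slotted Runs

From now on, let
$$J=\lfloor\log_2\sqrt{n/R}\rfloor,\qquad D=2^J,\qquad M=RD.$$
Then $D>\frac12\sqrt{n/R}$ and $MD\le n$.

A *slotted run* has $M$ arrivals per round. Slot $j\in\{1,\dots,M\}$ of round $r$ has time $r-1+j/M$ and iteration number $(r-1)M+j-1$. Each slot has its own team of $D$ workers, whose first member fills it in round 1. In each later round, the slot is either *kept* by its current holder or *passed* to the next team member in cyclic order.

A kept slot gives a quick job with delay $M-1$. Passed slots and the slots of round 1 give slow jobs. Workers outside the teams deliver nothing during the constructed rounds. After those rounds, every worker delivers once per second.

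If $R$ slots are always kept, their holders need at most one second per job. The run then obeys a fixed computation model with $t(R)\le4$, so the optimal time is $O(K)$.

### 4.3 Delay-Based Rules

**Theorem 4.3.** *Every delay-based rule has overhead $\Omega(\sqrt{n/R})$ in the fixed computation model. If $\gamma_k$ depends on $\delta_k$ alone and $K\ge C\sqrt{n/R}$, this holds even when each job of worker $i$ takes exactly $\tau_i$ seconds.*

*Proof.* For $r\ge2$, let $h_{r,j}$ be the scaled stepsize used in slot $j$ of round $r$ if that slot is kept. It does not depend on the rest of the run. Call round $r$ *light* if $\sum_jh_{r,j}<H_0$.

Fix $T$ and divide the slots into $D$ groups of size $R$. By averaging, some group $S$ satisfies
$$\sum_{\text{light }r\le T}\ \sum_{j\in S}h_{r,j}\le\frac{H_0T}D .$$
In light rounds, keep the slots in $S$ and pass the others. In the remaining rounds, keep every slot, so that $p(H_r)\le0$.

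Every partial sum of the $p(H_r)$ is then at most $H_0T/D$. Lemma 4.2 applies with
$$T=\Big\lfloor\frac{(\eta K-2)D}{H_0+1}\Big\rfloor=\Omega\big(K\sqrt{n/R}\big).$$
The slots in $S$ are always kept, so $t(R)\le4$. The statement about exact computation times is proved in Appendix C. ∎

A rule whose stepsizes are all $O(1/(nL))$, as in the customary tuning, does worse. With $R$ workers of unit speed and the others silent, $P_j=O(TR/n)$ up to time $T$. Its overhead is therefore $\Omega(n/R)$.

### 4.4 Local Rules

**Theorem 4.4.** *Every local rule has overhead $\Omega(\log(n/R))$ in the fixed computation model.*

*Proof.* For a set $S$ of slots, consider the run that always keeps the slots in $S$ and always passes the others. The holder of a slot $j\in S$ has the same identity, arrival times and iteration numbers for every such $S$. Its scaled stepsize $h_{r,j}$ in round $r\ge2$ therefore does not depend on $S$. In this run $H_r$ equals $H_r(S):=\sum_{j\in S}h_{r,j}$.

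For each $l\in\{0,\dots,J\}$, partition the slots into consecutive *blocks* of size $R2^l$. Choose $l$ uniformly, and then a uniform block of that size. A block $S$ is chosen with probability $|S|/(M(J+1))$.

Fix $r$, and call a block light if $H_r(S)<H_0$. The maximal light blocks are disjoint and contain all light blocks. For a maximal light block $S^*$ of size $R2^{l^*}$,
$$\sum_{\text{blocks }S\subseteq S^*}|S|\,H_r(S)=\sum_{l\le l^*}R2^l\,H_r(S^*)\le2|S^*|H_0 .$$
Summing over $S^*$ gives
$$\mathbb E\big[H_r(S)\,\mathbf 1\{H_r(S)<H_0\}\big]\le\frac{2H_0}{J+1}.$$

Now sum over $r\le T$. For some block $S$, every partial sum of the $p(H_r(S))$ is at most $2H_0T/(J+1)$. Since $D\ge J+1$, Lemma 4.2 applies with
$$T=\Big\lfloor\frac{(\eta K-2)(J+1)}{2H_0+1}\Big\rfloor=\Omega\big(K\log(n/R)\big).$$
Finally, $|S|\ge R$, so $t(R)\le4$. ∎

### 4.5 Proof Techniques

Drori and Shamir (2020) tailored hard functions to given stepsizes for sequential SGD, with the help of smooth interpolation (Taylor et al., 2017). Turning the gradient toward unused directions is the idea behind chain constructions (Carmon et al., 2020).

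A chain alone cannot prove our results, because it allows constant progress per round however large the steps are. We need oversized steps to cancel earlier progress. The new ingredient is a gradient that turns at the pace of the clock (5) and is negatively correlated with its own recent past.

## 5 Lower Bounds Under Arbitrary Computation Dynamics

Rule (3) works because a worker that was fast stays fast. Without that guarantee, knowledge of the past gives no improvement over rule (2).

**Theorem 5.1.** *Every precommitted rule has overhead $\Omega(\sqrt{n/R})$ in the universal computation model. Specifically, there is a run on which Ringmaster ASGD solves every problem in $O(K)$ seconds, while the given rule needs $\Omega(K\sqrt{n/R})$ seconds on some problem. For a local rule, one can use a slotted run in which the set of kept slots changes only once every $\Theta(K)$ seconds.*

*Proof.* We build a slotted run. Divide the rounds after the first into periods of $\ell$ rounds. Take $\ell=1$ for a precommitted rule, and $\ell=\lfloor\eta K/4\rfloor$ for a local rule.

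At the start of a period, let $g_j$ be the sum of the scaled stepsizes that the holder of slot $j$ would use if it kept the slot throughout the period. This number does not depend on what happens in the other slots during the period. For a local rule this is immediate. For a precommitted rule it holds because the only job concerned has already started.

There are two cases.

* If $\sum_jg_j\ge\ell H_0$, keep every slot. The sum of $p(H_r)$ over the period is at most $\theta(\ell H_0-\sum_jg_j)\le0$.
* Otherwise, keep the $R$ slots with the smallest $g_j$ and pass the others in every round. The sum of $p(H_r)$ over the period is at most $(R/M)\,\ell H_0=\ell H_0/D$.

An incomplete period contributes at most $\ell$. Hence every partial sum up to round $T$ is at most $H_0T/D+\ell$, and Lemma 4.2 applies with
$$T=\Big\lfloor\frac{(\eta K-\ell-2)D}{H_0+1}\Big\rfloor=\Omega\big(K\sqrt{n/R}\big).$$

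At least $R$ slots are kept in each round after the first, so the $j$-th epoch ends by time $2j$. The given rule therefore fails for $\Omega(K\sqrt{n/R})$ epochs. By Theorem 3.2, Ringmaster ASGD with stepsize $\Gamma/(2R)$ succeeds in $O(K)$ seconds. ∎

This run depends only on the rule and can be fixed before the algorithm starts.

## 6 Conclusion and Future Work

No deterministic function of the iteration number and the delay makes Asynchronous SGD time-optimal. The best such rule loses $\Theta(\sqrt{n/R})$, and two stepsize values are enough to attain this. A worker's own history reduces the loss to $\Theta(\log(n/R))$ in the fixed model. Under changing speeds, an optimal timing-based rule must use more than the number of arrivals during the current job, as Ringmaster ASGD does.

Our hard function depends on the realized stepsizes. The lower bounds therefore do not cover randomized rules, or rules that inspect iterates or gradients, such as that of Cohen et al. (2021). The exact overhead of precommitted rules in the fixed model also remains open.

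## Appendix A. Proof of Lemma 3.1

Let $k_0=0$, and let $k_{b+1}$ be the first index for which the stepsizes in the block $[k_b,k_{b+1})$ sum to at least $8\Gamma$. This sum is at most $9\Gamma$, so $B=800K$ blocks fit before $N$. The output is uniform on the points $z_b=x^{k_b}$, $0\le b<B$. Define
$$G_b=\mathbb E\|\nabla f(z_b)\|^2,\qquad U_b=\max_{k_b\le k<k_{b+1}}\mathbb E\|\nabla f(x^k)\|^2,\qquad E_b=L^2\max_{k_b\le k\le k_{b+1}}\mathbb E\|x^k-z_b\|^2 .$$
Let $G,U,E$ be their sums over $b<B$, and put $\lambda=L\Gamma=1/400$. Smoothness gives $U\le2G+2E$.

Call job $k$ of block $b$ *outer* if $s_k<k_b$, and *inner* otherwise. The outer jobs of block $b$ cover $k_b$, so their stepsizes sum to at most $\Gamma$. Let $Y_b$ be the sum of $\gamma_k\mathbb E\|\nabla f(x^{s_k})\|^2$ over these jobs. The outer jobs with $s_k$ in a given block $b'$ all cover $k_{b'+1}$, so
$$\sum_bY_b\le\Gamma U .$$

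The sample $\xi_k$ is independent of $x^0,\dots,x^k$, so the noise terms are martingale differences. By Cauchy–Schwarz and $\sigma^2/R\le\varepsilon$,
$$E_b\le2L^2\cdot9\Gamma\,(9\Gamma U_b+Y_b)+2L^2\cdot9\Gamma^2\varepsilon .$$
Summing gives $E\le360\lambda^2(G+E)+18\lambda^2\varepsilon B$. Since $360\lambda=0.9$,
$$E\le\lambda G+20\lambda^2\varepsilon B. \tag{6}$$

Smoothness also gives
$$\mathbb Ef(z_{b+1})\le\mathbb Ef(z_b)-\sum_{k=k_b}^{k_{b+1}-1}\gamma_k\,\mathbb E\langle\nabla f(z_b),\nabla f(x^{s_k})\rangle+\frac{E_b}{2L}.$$
For an inner job, the expected inner product is at least $(G_b-E_b)/2$. For an outer job, it is at least $-(G_b+\mathbb E\|\nabla f(x^{s_k})\|^2)/2$. The inner stepsizes of a block sum to a number in $[7\Gamma,9\Gamma]$. Summing over the blocks and using (6),
$$L\Delta\ge3\lambda G-\tfrac92\lambda E-\tfrac12\lambda U-\tfrac12E\ \ge\ 2\lambda G-E\ \ge\ \lambda G-20\lambda^2\varepsilon B .$$
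Therefore $G/B\le400L\Delta/B+\varepsilon/20\le\varepsilon$. ∎

## Appendix B. Proof of Theorem 4.1

We prescribe the iterates, gradients and function values, and then interpolate. The next lemma is a convenient form of known interpolation results (Taylor et al., 2017; Drori and Shamir, 2020).

**Lemma B.1.** *Suppose finitely many triples $(x_i,g_i,f_i)$ satisfy, for all $i,j$,*
$$\|g_i-g_j\|\le\tfrac L8\|x_i-x_j\|,\qquad |f_i-f_j-\langle g_j,x_i-x_j\rangle|\le\tfrac L8\|x_i-x_j\|^2 .$$
*Then some $f$ with $L$-Lipschitz gradient satisfies $f(x_i)=f_i$, $\nabla f(x_i)=g_i$ and $\inf f\ge\min_i\big(f_i-\|g_i\|^2/(2L)\big)$.*

*Proof.* Put $z_i=x_i-g_i/L$ and $v_i=f_i-\|g_i\|^2/(2L)$. Define
$$\Phi(z)=\max\Big\{\min_iv_i,\ \max_j\big[v_j+\langle g_j,z-z_j\rangle-\tfrac L4\|z-z_j\|^2\big]\Big\},\qquad f(x)=\min_z\Big[\Phi(z)+\tfrac L2\|x-z\|^2\Big].$$
The bound on $\inf f$ is immediate. The function $\Phi+\frac L4\|\cdot\|^2$ is convex, and
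$$f(x)+\tfrac L2\|x\|^2=\min_z\Big[\Phi(z)+\tfrac L4\|z\|^2+\tfrac L4\|z-2x\|^2\Big].$$
The right side is a Moreau envelope evaluated at $2x$. It is convex with a $2L$-Lipschitz gradient, so $\nabla f$ is $L$-Lipschitz.

Since $\|z_i-z_j\|\ge\frac78\|x_i-x_j\|$,
$$v_i-v_j-\langle g_j,z_i-z_j\rangle=f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac{\|g_i-g_j\|^2}{2L}\ge-\tfrac{17L}{128}\|x_i-x_j\|^2\ge-\tfrac L4\|z_i-z_j\|^2 .$$
Thus $\Phi(z_i)=v_i$, and $f(x)\le v_i+\frac L2\|x-z_i\|^2$ for all $x$. At $x_i$ this upper bound has value $f_i$ and gradient $g_i$. Bounding $\Phi$ from below by its $i$-th paraboloid gives $f(x_i)\ge f_i$. So the upper bound touches $f$ at $x_i$, and both interpolation conditions follow. ∎

### B.1 A Curve of Gradient Directions

Fix a smooth even function $\beta$ that is positive on $(-\frac12,\frac12)$, vanishes elsewhere, and has $\int\beta^2=1$. Let $\nu$ be the uniform density on $[-3,3]$. Define
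$$\kappa=\beta*\beta,\qquad\chi=2\kappa-\kappa*\nu,\qquad\theta=\tfrac1{12}\int\kappa\in(0,\tfrac1{12}].$$
The function $\kappa$ is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\kappa\le\kappa(0)=1$. Hence $\chi$ is smooth and even, $\chi\le2$, $\chi(0)\ge1$, and
$$\chi(z)\le0\ \ (|z|\ge1),\qquad\chi(z)=-2\theta\ \ (1\le|z|\le2),\qquad\chi(z)=0\ \ (|z|\ge4). \tag{7}$$

The Fourier transforms satisfy $\hat\chi=\hat\kappa\,(2-\hat\nu)\ge\hat\kappa=\hat\beta^2\ge0$. So both $\chi$ and $\chi-\kappa$ are positive definite functions. Let $u(z)\in L^2(\mathbb R)$ be the translate by $z$ of the real function whose Fourier transform is $\sqrt{\hat\chi}$. Then
$$\langle u(z),u(z')\rangle=\chi(z-z'),\qquad\|u(z)-u(z')\|\le C\min\{1,|z-z'|\}. \tag{8}$$

### B.2 The Trajectory

Let $h_0,\dots,h_{N-1}$ be arbitrary nonnegative numbers, and put $w_k=\sum_{j<k}h_j$. For $t\in[w_k,w_{k+1})$ define
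$$\psi(t)=\varphi_{s_k},\qquad\varphi(t)=\varphi_k+\min\{t-w_k,a_k\},$$
and let $\varphi(w_N)=\varphi_N$. The function $\varphi$ is continuous, $\varphi(w_k)=\varphi_k$, and $\psi\le\varphi$. By (5), $\varphi$ has slope $1$ where $\varphi-\psi<1$ and slope $0$ elsewhere. Set
$$y(t)=-\int_0^tu(\psi(r))\,dr,\qquad F(t)=-\int_0^t\chi(\varphi(r)-\psi(r))\,dr .$$
By (7) and $\chi\le2$,
$$F(w_j)\ge-2P_j . \tag{9}$$

### B.3 Pairwise Estimates

Fix $s<t$, and write $Y=\|y(t)-y(s)\|$ and $\alpha=\varphi(t)-\varphi(s)$. For $j\in\mathbb Z$, let $\mu_j$ be the measure of the set of $r\in[s,t]$ with $\psi(r)\in[j/2,(j+1)/2)$. Since $\chi-\kappa$ is positive definite and $\kappa\ge0$,
$$Y^2=\iint_{[s,t]^2}\chi(\psi(r)-\psi(r'))\,dr\,dr'\ge\iint_{[s,t]^2}\kappa(\psi(r)-\psi(r'))\,dr\,dr'\ge\Big(\min_{|z|\le1/2}\kappa(z)\Big)\sum_j\mu_j^2 .$$

Let $Z=\{r\in[s,t]:\psi(r)\ge\varphi(s)-4\}$. On $Z$ the values of $\psi$ lie in an interval of length $\alpha+4$. Cauchy–Schwarz therefore bounds its measure:
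$$|Z|\le C\sqrt{1+\alpha}\;Y .$$
The set on which $\varphi$ has slope $1$ has measure $\alpha$ and lies in $Z$. Hence
$$\frac\alpha{\sqrt{1+\alpha}}\le CY. \tag{10}$$
Together with (8), this gives
$$\|u(\varphi(t))-u(\varphi(s))\|\le C\min\{1,\alpha\}\le CY. \tag{11}$$

Next,
$$F(t)-F(s)-\langle u(\varphi(s)),y(t)-y(s)\rangle=\int_s^t\big[\chi(\varphi(s)-\psi(r))-\chi(\varphi(r)-\psi(r))\big]\,dr .$$
The integrand vanishes outside $Z$, and its absolute value is at most $C\min\{1,\alpha\}$. Using $\min\{1,\alpha\}\le2\alpha/(1+\alpha)$ and (10), we obtain
$$\big|F(t)-F(s)-\langle u(\varphi(s)),y(t)-y(s)\rangle\big|\le C\frac\alpha{\sqrt{1+\alpha}}\,Y\le CY^2. \tag{12}$$
By (11), the bound (12) also holds with $s$ and $t$ exchanged, after enlarging $C$.

None of these constants depends on the run or on the $h_k$. Fix a universal $A$ such that the final bounds in (11) and (12) hold, in both orders, with constant $A/8$.

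### B.4 Scaling

Now take $h_k=L\gamma_k/A$, and define for $0\le k\le N$
$$x^k=\frac{A\sqrt{2\varepsilon}}L\,y(w_k),\qquad g_k=\sqrt{2\varepsilon}\;u(\varphi_k),\qquad f_k=\frac{2A\varepsilon}L\,F(w_k).$$
These vectors lie in the span of $u(\varphi_0),\dots,u(\varphi_N)$. By (11) and (12), the triples satisfy Lemma B.1, which provides a function $f$ on that span.

By construction, $x^{k+1}=x^k-\gamma_kg_{s_k}$. So the $x^k$ are exactly the iterates of Algorithm 1 on $f$, and $\|\nabla f(x^k)\|^2=2\varepsilon\chi(0)\in[2\varepsilon,4\varepsilon]$. Finally, by (9) and $K\ge6$,
$$f(x^0)-\inf f\le\frac\varepsilon L\Big(4A\max_{j\le N}P_j+2\Big)\le\frac\varepsilon L\Big(\frac K2+2\Big)\le\frac\varepsilon L(K-1)\le\Delta .\qquad∎$$

## Appendix C. Exact Computation Times in Theorem 4.3

Let $h(\delta)$ be the scaled stepsize at delay $\delta$. Simultaneous arrivals are processed in order of worker index, and all jobs of round 1 are labeled slow. The assumption on $K$ lets us suppose $D\le\eta K/4$.

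**Case 1: $(\delta+1)h(\delta)\ge H_0$ for some $\delta<n$.** Fix any $T$. Give $\delta+1$ workers the time $\tau_i=1$, and the others the time $T+1$. In rounds $2,\dots,T$ every job is quick and has delay $\delta$, so $p(H_r)\le0$. Lemma 4.2, with $T$ in place of $D$, shows that the rule does not succeed by time $T$. Since $t(R)\le2(1+R)$ and $T$ is arbitrary, the overhead is infinite.

**Case 2: $h(\delta)<H_0/(\delta+1)$ for all $\delta<n$.** Give $R$ workers the time $\tau_i=1$, so that $t(R)\le4$. Draw the speeds $1/\tau_i$ of the others independently and uniformly from $(0,1/D]$. All their jobs are slow, and almost surely none ends at an integer time.

Fix a round $r>D$. A slow worker arrives in it exactly when its speed lies in one of the intervals $[j/r,\,j/(r-1))$, $j\ge1$. For $j\le I:=\lfloor(r-1)/D\rfloor$, these intervals are disjoint and lie in $(0,1/D]$. Since $I\ge(r-1)/(2D)$ and $I+1\ge r/D$, the arrival probability $\pi$ satisfies
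$$\pi\ge\frac{D\,I(I+1)}{2r(r-1)}\ge\frac1{4D}.$$

The number $X_r$ of slow arrivals in round $r$ is binomial with parameters $n-R$ and $\pi$. Using $n-R\ge n/2\ge RD^2/2$,
$$\mathbb E\frac1{1+X_r}\le\frac1{(n-R)\pi}\le\frac8{RD}.$$
Each of the $R$ quick jobs of round $r$ has delay $R-1+X_r<n$. Hence $\mathbb EH_r\le8H_0/D$.

For some choice of the speeds, therefore, $\sum_{D<r\le T}H_r\le8H_0T/D$. The first $D$ rounds add at most $D$ to any partial sum of the $p(H_r)$. Lemma 4.2 applies with
$$T=\Big\lfloor\frac{(\eta K-D-2)D}{8H_0+1}\Big\rfloor=\Omega\big(K\sqrt{n/R}\big).\qquad∎$$
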